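# TOTAL VARIATION CLUSTERING WITHOUT A MAJORITY: TIGHT BOUNDS FOR LARGEST-ENTRY ROUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the rounding step of semi-supervised total variation (TV) clustering with $K\ge3$ clusters. Each node is assigned to the largest entry of its row in an exact TV minimizer, with ties going to the smallest index. Berger, Dittrich, and Matz showed that this yields a minimum cut if every row has an entry greater than $\frac12$. We determine how much is lost when this condition fails. If $r$ rows violate it, the worst-case ratio between the rounded cut and the minimum cut is exactly $1+r/2$. If every row has an entry of at least $\frac12$, the worst-case ratio is exactly $(5K-8)/(2K-2)$. For every threshold below $\frac12$ it is infinite. These suprema do not change if the minimizer is required to be unique. Finally, for every fixed $K\ge3$, the minimum cut is NP-hard to approximate within some constant factor greater than one, even if the minimizer is unique and only one row violates the condition.

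## 1. INTRODUCTION

TV minimization is a standard convex approach to clustering the nodes of a graph [1–3]. It returns a probability vector for each node, and a common way to obtain clusters is to pick the largest entry of each vector [1, 3]. In their work on dynamic graphs, Berger, Dittrich, and Matz justified this rule by an exactness theorem: if every vector has an entry greater than $\frac12$, the resulting clusters form a minimum cut [1, Theorem 1]. The theorem gives no information once a single node lacks such a majority. This paper determines what remains true in that case.

The underlying problem is the multiway cut problem, which is APX-hard for three or more clusters [4]. Its TV relaxation is the linear program of Călinescu, Karloff, and Rabani [5]. The integrality gap of this program is $12/11$ for three clusters [6, 7], and it is known to lie between $1.2325$ [8] and $1.2787$ [9] for many clusters. The upper bounds come from randomized rounding schemes, as does the bound for spatially continuous models in [10]. They do not apply to the largest-entry rule. Bae and Merkurjev [3] give conditions on a dual solution under which an exact minimum cut can be recovered. We are not aware of an earlier tight bound for the largest-entry rule outside the cases where it is exact.

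We prove two such bounds, one in terms of the number of nodes without a majority and one at the threshold $\frac12$ itself. We also show that a single exceptional node makes the minimum cut hard to approximate. Hence, unless P = NP, no other efficient rounding rule can restore exactness.

Three earlier ideas enter the proofs. The upper bounds extend the perturbation argument of [1], which moves the minimizer along the line through its rounding, by adding new directions of perturbation. Our second example places nodes at the edge midpoints of the simplex, as in the integrality gap example of Freund and Karloff [11]. For uniqueness and hardness we encode linear equations in the relaxation. This idea is due to Průša and Werner [12]; the gadgets given here also control which rows have a majority.

## 2. ROUNDING OF TV MINIMIZERS

### Problem formulation

Let $\mathbf W$ be the symmetric, non-negative weight matrix of a graph with node set $\mathcal V=\{1,\dots,N\}$. Let $\mathcal L_1,\dots,\mathcal L_K$ be disjoint sets of labelled nodes. Throughout, $K\ge3$. The minimum cut problem is

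$$C^*=\min_{\mathcal V_1,\dots,\mathcal V_K}\ \frac12\sum_{k=1}^K\sum_{i\in\mathcal V_k}\sum_{j\notin\mathcal V_k}W_{ij}\qquad\text{s.t.}\quad\mathcal L_k\subseteq\mathcal V_k,\tag{1}$$

where $\mathcal V_1,\dots,\mathcal V_K$ ranges over the partitions of $\mathcal V$.

Let $\Delta\subset\mathbb R^K$ be the probability simplex, with vertices $\mathbf e_1,\dots,\mathbf e_K$, and put $d(\mathbf x,\mathbf y)=\frac12\|\mathbf x-\mathbf y\|_1$. Note that $d(\mathbf x,\mathbf e_k)=1-x_k$ on $\Delta$. Let $\mathcal Q$ be the set of $N\times K$ matrices $\mathbf X$ with rows $\mathbf x_i\in\Delta$ such that $\mathbf x_i=\mathbf e_k$ for $i\in\mathcal L_k$. The TV relaxation of (1) is

$$J^*=\min_{\mathbf X\in\mathcal Q}J(\mathbf X),\qquad J(\mathbf X)=\sum_{i<j}W_{ij}\,d(\mathbf x_i,\mathbf x_j).\tag{2}$$

In the notation of [1], $J(\mathbf X)=\frac14\|\mathbf X\|_{\rm TV}$. For a binary matrix, $J$ is the weight of the corresponding cut, so $J^*\le C^*$.

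We call $p(\mathbf x)=\max_kx_k$ the *confidence* of a row $\mathbf x$ and of its node. The row and the node are *undecided* if $p(\mathbf x)\le\frac12$. Let $\kappa(\mathbf x)$ be the smallest index $k$ with $x_k=p(\mathbf x)$. The largest-entry rule puts node $i$ into cluster $\kappa(\mathbf x_i)$ and produces a cut of weight

$$R(\mathbf X)=\sum_{i<j:\ \kappa(\mathbf x_i)\ne\kappa(\mathbf x_j)}W_{ij}.$$

### Undecided nodes

Our first result says that each undecided node costs at most half of the optimal value, regardless of the graph and the number of clusters. The case $r=0$ is the theorem of [1]. The extremal graphs are given in Section 3, and the remaining proofs are in the Appendix.

**Theorem 1.** *(a) If a minimizer $\hat{\mathbf X}$ of (2) has $r$ undecided nodes, then*

$$R(\hat{\mathbf X})\le\Big(1+\frac r2\Big)J^*\le\Big(1+\frac r2\Big)C^*.$$

*(b) For all $K\ge3$, $r\ge1$, and $\varepsilon>0$, there is an instance with $C^*>0$ in which (2) has a unique minimizer $\hat{\mathbf X}$, exactly $r$ nodes are undecided, and $R(\hat{\mathbf X})\ge(1+\frac r2-\varepsilon)C^*$. Moreover, each row of $\hat{\mathbf X}$ has a unique largest entry, and this entry is at least $\frac12-\varepsilon$.*

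### Confidence one half

By Theorem 1(b), no confidence threshold below $\frac12$ gives a bounded ratio. At the threshold itself the ratio is bounded, however many nodes are undecided.

**Theorem 2.** *(a) If every row of a minimizer $\hat{\mathbf X}$ of (2) has confidence at least $\frac12$, then*

$$R(\hat{\mathbf X})\le\frac{5K-8}{2K-2}\,J^*\le\frac{5K-8}{2K-2}\,C^*.$$

*(b) For all $K\ge3$ and $\varepsilon>0$, there is an instance with $C^*>0$ in which (2) has a unique minimizer $\hat{\mathbf X}$, every row has confidence at least $\frac12$, and $R(\hat{\mathbf X})\ge\big(\frac{5K-8}{2K-2}-\varepsilon\big)C^*$.*

The constant equals $7/4$ for $K=3$ and increases to $5/2$. Unlike Theorem 1(b), Theorem 2(b) uses rows with ties, and thus the convention that ties go to the smallest index.

For $0<p\le1$, let $\rho_K(p)$ be the supremum of $R(\hat{\mathbf X})/C^*$ over all instances with $C^*>0$ and all minimizers whose rows have confidence at least $p$. Theorems 1 and 2 determine this function:

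$$\rho_K(p)=\begin{cases}1,&p>\frac12,\\[2pt]\dfrac{5K-8}{2K-2},&p=\frac12,\\[6pt]\infty,&p<\frac12.\end{cases}$$

### A single undecided node

With only one undecided node, one might hope to find a minimum cut by trying all its labels or by using another rounding rule. The next theorem gives the exact confidence that the other nodes need for exactness, and shows that the problem is hard at that value.

**Theorem 3.** *(a) If, in a minimizer $\hat{\mathbf X}$ of (2), the confidences of any two different nodes sum to more than $1$, then $R(\hat{\mathbf X})=C^*$. In particular, this holds if all nodes but one have confidence greater than $1-\frac1K$.*

*(b) For every fixed $K\ge3$ there is $\eta_K>0$ such that approximating $C^*$ within a factor $1+\eta_K$ is NP-hard, even on the following instances. Problem (2) has a unique minimizer, which is supplied with the input. One node has the row $(\frac1K,\dots,\frac1K)$, and all other nodes have confidence at least $1-\frac1K$.*

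### Local cluster updates

Each update of the dynamic algorithm in [1] freezes some labels, solves (2), and rounds. If (2) is solved exactly, parts (a) of Theorems 1–3 apply to every update, with $C^*$ the weight of the best cut that keeps the frozen labels. Their hypotheses can be checked in one pass over the updated rows.

## 3. EXAMPLES

We now give instances that attain the bounds of Theorems 1(a) and 2(a). In all constructions, $\mathcal L_k$ consists of a single seed $s_k$. Both examples satisfy $J^*=C^*$, so the loss is caused by rounding alone. Appendix B makes their minimizers unique.

### An alternating path

Take a path $v_0,v_1,\dots,v_r,s_3$ and join $v_0$ to $s_1$ and $s_2$. All edges have weight one. By the triangle inequality, every $\mathbf X\in\mathcal Q$ satisfies

$$J(\mathbf X)\ge\sum_{k=1}^3d(\mathbf x_{v_0},\mathbf e_k)\ge2.$$

Putting all $v_i$ into cluster 3 cuts two edges. Hence $J^*=C^*=2$.

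Let $n\ge3r$ and $M=2n+1$. Define $\bar{\mathbf X}$ by

$$\bar{\mathbf x}_{v_i}=\frac1M\begin{cases}(n+1-i,\ n-i,\ 2i,\ 0,\dots,0),&i\text{ even},\\(n-i,\ n+1-i,\ 2i,\ 0,\dots,0),&i\text{ odd}.\end{cases}$$

Consecutive rows are at distance $2/M$, and the row of $v_r$ is at distance $1-2r/M$ from $\mathbf e_3$. The two edges from $v_0$ to $s_1$ and $s_2$ contribute $1$ in total. Thus $J(\bar{\mathbf X})=2$, and $\bar{\mathbf X}$ is a minimizer.

The undecided nodes are exactly $v_1,\dots,v_r$. Every row has a unique largest entry. It is at least $(n+1-r)/M$, which tends to $\frac12$ as $n\to\infty$. Rounding assigns $v_0,v_1,\dots,v_r$ alternately to clusters 1 and 2. It cuts every edge except $\{v_0,s_1\}$, so

$$R(\bar{\mathbf X})=r+2=\Big(1+\frac r2\Big)C^*.\tag{3}$$

### Pairs and triples

For each pair $k<l$, take a node $v_{kl}$ and join it to $s_k$ and $s_l$ by edges of weight $K$. For each triple $T=\{k<l<m\}$, take nodes $u_T,w_T$ and four edges of weight $3$:

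$$\{u_T,v_{km}\},\quad\{u_T,v_{lm}\},\quad\{u_T,w_T\},\quad\{w_T,v_{kl}\}.$$

Define $\bar{\mathbf X}$ by

$$\bar{\mathbf x}_{v_{kl}}=\frac{\mathbf e_k+\mathbf e_l}2,\qquad\bar{\mathbf x}_{u_T}=\frac{\mathbf e_k+\mathbf e_l+2\mathbf e_m}4,\qquad\bar{\mathbf x}_{w_T}=\frac{\mathbf e_k+2\mathbf e_l+\mathbf e_m}4.$$

All rows have confidence at least $\frac12$. The edges of weight $K$ have length $\frac12$ and the four edges of each triple have length $\frac14$. Therefore

$$J(\bar{\mathbf X})=K\binom K2+3\binom K3=K(K-1)^2.$$

To prove optimality, we use $d(\mathbf x,\mathbf y)\ge\langle\boldsymbol\theta,\mathbf x-\mathbf y\rangle$, which holds for $\mathbf x,\mathbf y\in\Delta$ and $\boldsymbol\theta\in[0,1]^K$. For $j\in T$, let $\boldsymbol\theta^{T,j}$ equal $1$ at $j$, $0$ on $T\setminus\{j\}$, and $\frac13$ outside $T$. The three vectors belonging to $T$ sum to the all-ones vector. For any $\mathbf X\in\mathcal Q$, the four edges of $T$ thus contribute at least

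$$3\sum_{j\in T}d\big(\mathbf x_{u_T},\mathbf x_{v_{T\setminus\{j\}}}\big)\ge3-3\sum_{j\in T}\big\langle\boldsymbol\theta^{T,j},\mathbf x_{v_{T\setminus\{j\}}}\big\rangle.$$

For a fixed pair $k<l$, the sum of $\boldsymbol\theta^{\{k,l,j\},j}$ over $j\notin\{k,l\}$ equals $0$ at $k$ and $l$, and $1+\frac{K-3}3=\frac K3$ elsewhere. Let $\sigma_{kl}$ be the mass of $\mathbf x_{v_{kl}}$ outside $\{k,l\}$. The two seed edges of $v_{kl}$ contribute $K(1+\sigma_{kl})$. Hence

$$J(\mathbf X)\ge3\binom K3-K\sum_{k<l}\sigma_{kl}+K\sum_{k<l}(1+\sigma_{kl})=J(\bar{\mathbf X}).$$

Putting all unlabelled nodes into cluster 1 cuts $(K-1)^2$ edges of weight $K$. So $J^*=C^*=K(K-1)^2$.

For $T=\{k<l<m\}$, rounding assigns $v_{kl},v_{km},v_{lm},u_T,w_T$ to the clusters $k,k,l,m,l$, respectively. It cuts all four edges of each triple and one seed edge of each pair. Thus

$$R(\bar{\mathbf X})=K\binom K2+12\binom K3=\frac{5K-8}{2K-2}\,C^*.\tag{4}$$

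## 4. CONCLUSIONS

We determined the worst-case loss of largest-entry rounding for exact TV minimizers, both in terms of the number of undecided nodes and in terms of the smallest confidence. The majority condition of [1] cannot be replaced by a non-strict inequality or simply dropped at one node. With three clusters, one undecided node can already cost a factor $3/2$, whereas the schemes of [6, 7] guarantee $12/11$. The presence of an undecided node is therefore a simple criterion for switching to such a scheme. Our upper bounds rely on exact optimality and make no claim about the iterates of a numerical solver.

## Appendix A: Proofs of the Upper Bounds

For $S\subseteq\{1,\dots,K\}$, write $\mathbf x(S)=\sum_{k\in S}x_k$, and let $S^c$ be the complement of $S$. For $\mathbf x,\mathbf y\in\Delta$,

$$d(\mathbf x,\mathbf y)=\max_S\big(\mathbf y(S)-\mathbf x(S)\big).\tag{5}$$

A set $S$ attains the maximum exactly if $y_k\ge x_k$ on $S$ and $y_k\le x_k$ on $S^c$. In this case we call the triple $(\mathbf x,\mathbf y,S)$ *admissible*. Its *reverse* $(\mathbf y,\mathbf x,S^c)$ is then admissible too. If moreover $\mathbf x\ne\mathbf y$, some $j\in S$ has $y_j>x_j$, and some $j\in S^c$ has $y_j<x_j$.

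An admissible triple is *critical* if $k=\kappa(\mathbf x)$ and $l=\kappa(\mathbf y)$ are different and both lie in $S$. A critical triple satisfies

$$p(\mathbf x)=x_k\le y_k\le y_l=p(\mathbf y),\qquad y_k+y_l\le1.\tag{6}$$

In particular, $\mathbf x$ is undecided.

A *test field of mass* $c\ge0$ is a map $\mathbf q:\Delta\to\mathbb R^K$ with three properties:

- the entries of $\mathbf q(\mathbf x)$ sum to $c$;
- $q_k(\mathbf x)\le0$ whenever $x_k=0$;
- $\mathbf q(\mathbf e_k)=c\,\mathbf e_k$ for all $k$.

Its *increment* on a triple is

$$\delta\mathbf q=\sum_{k\in S}\big(q_k(\mathbf y)-q_k(\mathbf x)\big)=\sum_{k\in S^c}\big(q_k(\mathbf x)-q_k(\mathbf y)\big).\tag{7}$$

A triple and its reverse have the same increment.

**Lemma 1.** *Let $\hat{\mathbf X}$ be a minimizer of (2) and $\mathbf q$ a test field of mass $c$. Suppose that $\delta\mathbf q\ge0$ on all admissible triples, and that $\delta\mathbf q\ge1$ on all critical triples formed from two rows of $\hat{\mathbf X}$. Then $R(\hat{\mathbf X})\le(1+c)J^*$.*

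*Proof.* The map $\mathbf g(\mathbf x)=\mathbf e_{\kappa(\mathbf x)}$ is a test field of mass $1$. Consider an admissible triple formed from two rows of $\hat{\mathbf X}$, and let $k=\kappa(\mathbf x)$, $l=\kappa(\mathbf y)$. We claim that

$$\delta\mathbf g+\delta\mathbf q\ge[k\ne l],\tag{8}$$

where the bracket is $1$ if $k\ne l$ and $0$ otherwise. This is clear for $k=l$. For $k\ne l$ there are three cases.

- If $l\in S$ and $k\notin S$, then $\delta\mathbf g=1$.
- If both or neither of $k,l$ lie in $S$, then $\delta\mathbf g=0$. The triple or its reverse is critical, so $\delta\mathbf q\ge1$.
- If $k\in S$ and $l\notin S$, then $y_k\ge x_k\ge x_l\ge y_l\ge y_k$. Both indices are then maximal in both rows. The tie rule gives $k<l$ and $l<k$, so this case does not occur.

This proves (8). For $t>0$, let $\mathbf Z$ have the rows

$$\mathbf z_i=\big(1+t(1+c)\big)\hat{\mathbf x}_i-t\big(\mathbf g(\hat{\mathbf x}_i)+\mathbf q(\hat{\mathbf x}_i)\big).$$

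By the three properties of test fields, these rows sum to one, are non-negative for small $t$, and are unchanged at labelled nodes. Thus $\mathbf Z\in\mathcal Q$ for small $t$.

There are finitely many sets $S$, and those that are not admissible for $(\hat{\mathbf x}_i,\hat{\mathbf x}_j)$ are strictly suboptimal in (5) at $t=0$. For small $t$, the maximum in (5) for $(\mathbf z_i,\mathbf z_j)$ is therefore attained by a set that is admissible for $(\hat{\mathbf x}_i,\hat{\mathbf x}_j)$. By (8),

$$d(\mathbf z_i,\mathbf z_j)\le\big(1+t(1+c)\big)d(\hat{\mathbf x}_i,\hat{\mathbf x}_j)-t\,[\kappa(\hat{\mathbf x}_i)\ne\kappa(\hat{\mathbf x}_j)].$$

Summing with the weights $W_{ij}$ gives $J^*\le J(\mathbf Z)\le J^*+t\big((1+c)J^*-R(\hat{\mathbf X})\big)$. ∎

### Proof of Theorem 3(a)

By (6), the two rows of a critical triple have confidences summing to at most $1$. They are different rows, so the hypothesis excludes such triples. Lemma 1 with $\mathbf q=\mathbf 0$ gives $R(\hat{\mathbf X})\le J^*\le C^*$. The special case follows because every confidence is at least $\frac1K$. ∎

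### Proof of Theorem 1(a)

Fix an undecided row $\mathbf a$. For $\mathbf y\in\Delta$, let

$$U(\mathbf y)=\{j:\ y_j\ge a_j\text{ and }y_j>0\}.$$

This set is never empty, and $U(\mathbf a)$ is the support of $\mathbf a$. Define probability vectors

$$\boldsymbol\nu_{\mathbf y}=\frac{(\mathbf a-\mathbf y)^+}{\|(\mathbf a-\mathbf y)^+\|_1}\quad(\mathbf y\ne\mathbf a),\qquad\boldsymbol\nu_{\mathbf a}=\mathbf e_{\kappa(\mathbf a)},$$

where the positive part is taken entrywise. Set

$$\mathbf q^{\mathbf a}(\mathbf y)=\sum_{j\in U(\mathbf y)}\mathbf e_j-\big(|U(\mathbf y)|-1\big)\boldsymbol\nu_{\mathbf y}.$$

The entries sum to $1$ and are non-positive outside $U(\mathbf y)$. Also $U(\mathbf e_j)=\{j\}$. Hence $\mathbf q^{\mathbf a}$ is a test field of mass $1$.

*Increments are non-negative.* Let $(\mathbf x,\mathbf y,S)$ be admissible with $\mathbf x\ne\mathbf y$. We first show that

$$\boldsymbol\nu_{\mathbf y}(S)\le\boldsymbol\nu_{\mathbf x}(S).\tag{9}$$

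If $\mathbf x=\mathbf a$, the left side is $0$. If $\mathbf y=\mathbf a$, the right side is $1$. Otherwise, passing from $(\mathbf a-\mathbf x)^+$ to $(\mathbf a-\mathbf y)^+$ does not increase the mass on $S$ and does not decrease the mass on $S^c$. This gives (9).

Admissibility also gives $U(\mathbf x)\cap S\subseteq U(\mathbf y)$ and $U(\mathbf y)\cap S^c\subseteq U(\mathbf x)$. Hence $D=|U(\mathbf y)\cap S|-|U(\mathbf x)\cap S|$ satisfies $D\ge0$ and $|U(\mathbf y)|\le|U(\mathbf x)|+D$. Using (9),

$$\begin{aligned}\delta\mathbf q^{\mathbf a}&=D-\big(|U(\mathbf y)|-1\big)\boldsymbol\nu_{\mathbf y}(S)+\big(|U(\mathbf x)|-1\big)\boldsymbol\nu_{\mathbf x}(S)\\&\ge D\big(1-\boldsymbol\nu_{\mathbf x}(S)\big)\ge0.\end{aligned}$$

*Critical triples starting at $\mathbf a$ have increment at least $2$.* Let $(\mathbf a,\mathbf y,S)$ be critical. Then $\boldsymbol\nu_{\mathbf y}(S)=0$ and $\boldsymbol\nu_{\mathbf a}(S)=1$, so

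$$\delta\mathbf q^{\mathbf a}=|U(\mathbf y)\cap S|+|U(\mathbf a)\cap S^c|-1.$$

The first set contains the two indices $\kappa(\mathbf a)$ and $\kappa(\mathbf y)$. The second contains an index $j$ with $a_j>y_j$. Thus $\delta\mathbf q^{\mathbf a}\ge2$.

The first row of every critical triple is undecided. Lemma 1 therefore applies to $\mathbf q=\frac12\sum_i\mathbf q^{\hat{\mathbf x}_i}$, where $i$ ranges over the undecided nodes. This field has mass $r/2$. ∎

### Proof of Theorem 2(a)

Let $\beta=\frac3{2(K-1)}$. Define $\mathbf f:\Delta\to[0,\frac32]^K$ according to the size of the support of $\mathbf x$.

- If $\mathbf x=\mathbf e_k$, let $f_k(\mathbf x)=\frac32$ and $f_j(\mathbf x)=\beta$ for $j\ne k$.
- If the support has two elements, let $f_j(\mathbf x)=\frac32$ on the support and $f_j(\mathbf x)=0$ elsewhere.
- If the support has at least three elements, let $f_j(\mathbf x)=\min\{1,\gamma(\mathbf x)x_j\}$. Here $\gamma(\mathbf x)>0$ is chosen so that the entries sum to $3$, which is possible by continuity.

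In all cases the entries sum to $3$. Hence $q_j(\mathbf x)=f_j(\mathbf x)-\beta$ defines a test field of mass

$$c=3-K\beta=\frac32-\beta=\frac{3(K-2)}{2(K-1)}.$$

Its increments are those of $\mathbf f$.

Let $(\mathbf x,\mathbf y,S)$ be admissible with $\mathbf x\ne\mathbf y$. To show $\delta\mathbf q\ge0$, we may reverse the triple and assume that the support of $\mathbf x$ is no larger than that of $\mathbf y$.

*Case 1: $\mathbf x=\mathbf e_k$.* We have $f_k(\mathbf x)=\frac32\ge f_k(\mathbf y)$. Every $j\in S^c\setminus\{k\}$ has $y_j=0$, so $f_j(\mathbf y)\le\beta=f_j(\mathbf x)$. The second sum in (7) is non-negative.

*Case 2: $\mathbf x$ has support $\{k,l\}$, and $\mathbf y$ is not a vertex of $\Delta$.* Every $j\in S^c\setminus\{k,l\}$ has $x_j=y_j=0$ and contributes nothing to (7). Therefore

$$\delta\mathbf q=\sum_{j\in\{k,l\}\cap S^c}\Big(\frac32-f_j(\mathbf y)\Big)\ge0.$$

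If both $k$ and $l$ lie in $S^c$, then even $\delta\mathbf q\ge1$. Indeed, if $\mathbf y$ has at least three positive entries, both terms are at least $\frac12$. If it has two, one of them has its index in $S$. Then $y_k=0$ or $y_l=0$, and one term equals $\frac32$.

*Case 3: both supports have at least three elements.* If $\gamma(\mathbf y)\ge\gamma(\mathbf x)$, then $f_j(\mathbf y)\ge f_j(\mathbf x)$ on $S$. Otherwise $f_j(\mathbf y)\le f_j(\mathbf x)$ on $S^c$. In either case (7) is non-negative.

Finally, let $(\mathbf x,\mathbf y,S)$ be critical with $p(\mathbf x)\ge\frac12$, and let $k=\kappa(\mathbf x)$, $l=\kappa(\mathbf y)$. By (6), $x_k=y_k=y_l=\frac12$. So $\mathbf y$ has support $\{k,l\}\subseteq S$, and $\mathbf x$ is not a vertex. The stronger conclusion of Case 2 applies to the reverse triple and gives $\delta\mathbf q\ge1$. Lemma 1 yields the factor $1+c=\frac{5K-8}{2K-2}$. ∎

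## Appendix B: Proofs of Theorems 1(b) and 2(b)

When graphs are combined, the weights of parallel edges are added and loops are dropped. The constant $0$ is available as an entry of every $\mathbf X\in\mathcal Q$, namely $X_{s_1,2}$.

**Lemma 2.** *Let $\xi,\xi',\xi''$ be the entries of $\mathbf X$ at three given positions. There is a graph with integer weights, on the nodes holding these entries, the seeds, and $O(K)$ private nodes, with the following properties.*

1. *Its contribution to $J(\mathbf X)$ is at least $b_K=3(2K-1)^2$ for all $\mathbf X\in\mathcal Q$, and equality implies $\xi+\xi'=\xi''$.*
2. *If $\xi+\xi'=\xi''$, exactly one choice of the private rows gives equality. These rows have confidence at least $1-\xi''$. If $\xi,\xi',\xi''$ are multiples of $1/M$ for a positive integer $M$, so are all their entries.*

*Proof.* We build the graph in four steps.

*Comparison.* Given nodes $i,j$ and a set $S$, take unit edges $\{i,j\}$, $\{j,s_k\}$ for $k\in S$, and $\{i,s_k\}$ for $k\notin S$. They contribute

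$$K-1+d(\mathbf x_i,\mathbf x_j)-\big(\mathbf x_j(S)-\mathbf x_i(S)\big).$$

By (5) this is at least $K-1$, with equality exactly if $(\mathbf x_i,\mathbf x_j,S)$ is admissible.

*Projection.* For $k\ne m$, combine the comparisons of $i,j$ for $S=\{m\}$ and $S=\{k,m\}$ with unit edges $\{j,s_k\}$ and $\{j,s_m\}$. The last two edges contribute at least $1$, with equality exactly if $\mathbf x_j$ is supported in $\{k,m\}$. Equality in both comparisons forces $X_{jk}=X_{ik}$. The total is therefore at least $2K-1$, and equality implies

$$\mathbf x_j=X_{ik}\mathbf e_k+(1-X_{ik})\mathbf e_m.$$

Conversely, this row makes both triples admissible and gives equality.

*Equality.* To impose $X_{ik}=X_{jl}$, choose $m\notin\{k,l\}$. Add private nodes $u,v$ and the three projections

$$\begin{aligned}\mathbf x_u&=X_{ik}\mathbf e_k+(1-X_{ik})\mathbf e_m,\\\mathbf x_v&=X_{jl}\mathbf e_l+(1-X_{jl})\mathbf e_m,\\\mathbf x_v&=X_{um}\mathbf e_m+(1-X_{um})\mathbf e_l.\end{aligned}$$

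They can hold together exactly if $X_{ik}=X_{jl}$. If $\zeta$ is the common value, both private rows are determined and consist of $\zeta$, $1-\zeta$, and zeros.

*Addition.* Add private nodes $w,w'$ and impose

$$X_{w1}=\xi,\qquad X_{w2}=\xi',\qquad X_{w'1}=\xi'',\qquad X_{w3}=X_{w'3}.$$

Also impose that the remaining $2K-5$ entries of these two rows equal $0$. These $2K-1$ equalities use $3(2K-1)$ projections, which gives the lower bound $b_K$. They can hold together exactly if $\xi+\xi'=\xi''$, and then

$$\mathbf x_w=(\xi,\xi',1-\xi'',0,\dots,0),\qquad\mathbf x_{w'}=(\xi'',0,1-\xi'',0,\dots,0).$$

The common values $\zeta$ of the equalities lie in $\{0,\xi,\xi',\xi'',1-\xi''\}$. This proves the claims about the private rows. ∎

We call this graph the *gadget* of the equation $\xi+\xi'=\xi''$.

**Lemma 3.** *Let $\bar{\mathbf X}\in\mathcal Q$ have an undecided row, and let all its entries be multiples of $1/M$. Let $\mu$ be its largest entry not exceeding $\frac12$. One can construct, in time polynomial in $N,K,M$, an integer weight matrix $\mathbf P$ on a superset of $\mathcal V$ for which (2) has a unique minimizer $\hat{\mathbf X}$. This minimizer agrees with $\bar{\mathbf X}$ on $\mathcal V$, and every new row has confidence at least $1-\mu$.*

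*Proof.* Add $\mu M\ge1$ nodes, call their first entries $\xi_1,\dots,\xi_{\mu M}$, and put $\xi_0=0$. Let $\mathbf P$ be the union of the gadgets of the following equations:

- $0+0=X_{ik}$ for each added node $i$ and each $k\ge3$;
- $\xi_n+\xi_1=\xi_{n+1}$ for $1\le n<\mu M$;
- $\xi_n+0=X_{ik}$ whenever $i\in\mathcal V$ and $\bar X_{ik}=n/M\le\frac12$.

Every solution has $\xi_n=n\xi_1$. The third group covers all entries of an undecided row of $\bar{\mathbf X}$, so its row sum forces $M\xi_1=1$. This determines the added rows. It also determines all but at most one entry of each row in $\mathcal V$, and the row sum determines the rest. Conversely, $\bar{\mathbf X}$ together with $\xi_n=n/M$ solves the system.

By Lemma 2, exactly one matrix attains the lower bound $b_K$ in all gadgets at once, so it is the unique minimizer. The added nodes have rows $(\xi_n,1-\xi_n,0,\dots,0)$, and all right-hand sides are at most $\mu$. This gives the confidence bound. ∎

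Suppose now that $\bar{\mathbf X}$ is a minimizer for the weights $\mathbf W$, extended by zeros to the new nodes. For $\lambda>0$, consider the weights $\lambda\mathbf W+\mathbf P$. The matrix $\hat{\mathbf X}$ minimizes both parts of the objective, and it is the only minimizer of the second part. Hence it is the unique minimizer of the sum. If $\omega$ is the total edge weight of $\mathbf P$, then

$$\frac{R_{\lambda\mathbf W+\mathbf P}(\hat{\mathbf X})}{C^*_{\lambda\mathbf W+\mathbf P}}\ge\frac{\lambda R_{\mathbf W}(\bar{\mathbf X})}{\lambda C^*_{\mathbf W}+\omega}\longrightarrow\frac{R_{\mathbf W}(\bar{\mathbf X})}{C^*_{\mathbf W}}\qquad(\lambda\to\infty),\tag{10}$$

where the subscripts indicate the weights and we assume $C^*_{\mathbf W}>0$.

For the alternating path, $M$ is odd. Thus $\mu<\frac12$, and all new rows have confidence greater than $\frac12$. Choosing first $n$ and then $\lambda$ large, we obtain Theorem 1(b) from (3) and (10).

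For the graph of pairs and triples, $M=4$ and $\mu=\frac12$. All new rows have confidence at least $\frac12$, and Theorem 2(b) follows from (4) and (10). ∎

## Appendix C: Proof of Theorem 3(b)

Håstad [13] proved the following for every $\varepsilon>0$. Given a CNF formula with exactly three literals per clause, it is NP-hard to distinguish the case that it is satisfiable from the case that no assignment satisfies more than a fraction $\frac78+\varepsilon$ of the clauses. We use the fraction $\frac9{10}$. Let the formula have $m$ clauses.

*Construction.* Take a node $u$ and write $\tau_k=X_{uk}$. For each $k=1,\dots,K$, create a copy of the formula with one node for each variable, one for its negation, and seven for each clause. The *value* of such a node is the first entry of its row.

Consider a clause in copy $k$. Let $z_1,z_2,z_3$ be the values of its literal nodes, and $\bar z_1,\bar z_2,\bar z_3$ those of the opposite literals. Let $\alpha_1,\alpha_2,\alpha_3,\alpha'_1,\alpha'_2,\alpha'_3,\sigma$ be the values of its seven nodes. Give the clause its own gadgets for the eight equations

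$$\begin{gathered}z_i+\bar z_i=\tau_k,\qquad\alpha_i+\alpha_i'=z_i\qquad(i=1,2,3),\\\alpha_1+\alpha_2=\sigma,\qquad\sigma+\alpha_3=\tau_k.\end{gathered}\tag{11}$$

Let $\mathbf W$ be the union of all these gadgets. By Lemma 2, its objective is always at least $B=8Kmb_K$.

*The minimizer.* Give $u$ the row $(\frac1K,\dots,\frac1K)$, and set

$$z_i=\bar z_i=\frac1{2K},\qquad\alpha_i=\frac1{3K},\qquad\alpha'_i=\frac1{6K},\qquad\sigma=\frac2{3K}.$$

A node with value $\xi$ receives the row $(\xi,1-\xi,0,\dots,0)$. All equations (11) hold, so Lemma 2 extends these rows to a minimizer $\bar{\mathbf X}$ for $\mathbf W$. Its entries are multiples of $\frac1{6K}$, and every node other than $u$ has confidence at least $1-\frac1K$.

Apply Lemma 3 with $M=6K$ and $\mu=\frac1K$. Let $\omega$ be the total edge weight of $\mathbf P$, and put $\lambda=20\omega$. As shown in Appendix B, the instance $\lambda\mathbf W+\mathbf P$ has a unique minimizer, and it has the form stated in the theorem. The instance and its minimizer are computable in polynomial time.

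*Satisfiable formulas.* Put $u$ into cluster 1, so that $\tau_1=1$ and $\tau_k=0$ for $k>1$. In the copies $k>1$, set all values to $0$. In copy 1, give the literals their truth values under a satisfying assignment. In each clause, set $\alpha_i=1$ for one true literal and $\alpha_i=0$ for the other two. Put $\alpha'_i=z_i-\alpha_i$ and $\sigma=\alpha_1+\alpha_2$.

Represent the values $1$ and $0$ by the rows $\mathbf e_1$ and $\mathbf e_2$. All equations (11) hold, and Lemma 2 with $M=1$ provides binary private rows. Assign the additional nodes of $\mathbf P$ arbitrarily. This gives

$$C^*\le\lambda B+\omega\le\lambda\Big(B+\frac m{20}\Big).$$

*Formulas that are at most $\frac9{10}$-satisfiable.* Consider any feasible partition, and let $k$ be the cluster of $u$, so that $\tau_k=1$. Declare a variable true if its node in copy $k$ has value $1$. If all eight equations of a clause hold in this copy, then some $\alpha_i$ equals $1$. Hence $z_i=1$ and $\bar z_i=0$, and the clause is satisfied.

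At least $m/10$ clauses are not satisfied, so at least $m/10$ gadgets have a violated equation. Each of them contributes an integer greater than $b_K$. Therefore

$$C^*\ge\lambda\Big(B+\frac m{10}\Big).$$

The ratio of the two bounds is $1+1/(160Kb_K+1)$. The theorem follows for every positive $\eta_K<1/(160Kb_K+1)$. ∎
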